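\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fid}{\mathrm{F}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Proof That Fidelity Estimation\\
Is Nearly Quadratic in the Smaller Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Jo showed that estimating the fidelity between an unknown state and a
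known reference to error $\varepsilon$ takes $O(q^2/\varepsilon^2)$ copies, and
in the worst case $\Omega(q^2/(\varepsilon^2\log^4q))$, where $q$ is the smaller
of the two rank bounds. We give a short proof of both bounds, using a Poisson
number of copies. The upper bound reduces to observing a matrix in additive
Gaussian noise. For the lower bound we take one pure state with two different
levels of white noise, and conceal the level by adding independent random
rank-one matrices. Indistinguishability follows by differentiating the
acceptance probability along a path between the two levels. The fidelity gap is
read off from two diagonal matrices, so the proof uses no Schur measures, no
best approximation of $\sqrt x$, and no concentration of a random spectrum.
\end{abstract}

\tableofcontents

\section{Introduction}

Why is the cost of comparing an unknown quantum state with a known one nearly
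quadratic in the smaller rank? Lee--Jo~\cite{LJ} established this rate, and
Wang~\cite{WangFramework} obtained the lower bound independently. We derive it
from two facts. Copies of a state can be turned into a square root of that state
plus Gaussian noise. And the amount of white noise in a state can be masked by a
perturbation that barely affects the fidelity.

Fidelity means root fidelity,
\[
\Fid(\rho,\sigma)=\tr\sqrt{\sqrt\sigma\rho\sqrt\sigma}.
\]
An estimator knows $\sigma$ and a bound $s$ on the rank of $\rho$, and may
measure its copies of $\rho$ jointly. Let $\mathsf S(r,s,\varepsilon)$ be the
smallest $n$ with the following property: for each $\sigma$ of rank at most $r$,
in any finite dimension, some $n$-copy estimator is within $\varepsilon$ of
$\Fid(\rho,\sigma)$ with probability at least $2/3$ for all $\rho$ of rank at
most $s$. Throughout, $q=\min\{r,s\}$.

\subsection{The estimator and the dependence on rank}

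Write $h_\sigma=(\tr\sqrt\sigma)^2\ge1$. The first statement contains the risk
bounds in~\cite[Theorem~1.1 and Proposition~3.2]{LJ}.

\begin{theorem}[Risk of the estimator]\label{thm:risk}
Let $\sigma$ be a known state on $\C^d$ of rank at most $r$. For each $n\ge1$,
some $n$-copy estimator satisfies
\[
\E\abs{\widehat F-\Fid(\rho,\sigma)}^2\le\frac{4q\min\{q,h_\sigma\}}{n+1}
\]
for all $\rho$ of rank at most $s$.
\end{theorem}

The second is the main theorem of Lee--Jo~\cite[Theorem~1.2]{LJ}, with explicit
ranges for the parameters.

\begin{theorem}[Nearly quadratic complexity]\label{thm:main}
There is a universal constant $c>0$ such that, whenever $q\ge2$ and
$0<\varepsilon\le10^{-4}$,
\[
\frac{cq^2}{\varepsilon^2\log^4(q+1)}
\le\mathsf S(r,s,\varepsilon)\le\frac{12q^2}{\varepsilon^2}.
\]
The lower bound already holds for $\sigma=I_q/q$ and unknown states on $\C^q$.
\end{theorem}

\subsection{Methods and related work}

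Both arguments draw a Poisson number of copies. The input is then described by a
positive semidefinite matrix whose trace is the expected number of copies, and
we can compress it or add to it without renormalizing. This device is routine in
classical functional estimation~\cite{WY}; see~\cite{Naik} for a recent quantum
use.

\paragraph{Upper bounds.}
We keep the plan of Lee--Jo: project onto the support of $\sigma$, purify,
measure, and evaluate a weighted nuclear norm. The purification channel is due
to Tang--Wright--Zhandry~\cite{TWZ}, and was applied to tomography
in~\cite{PSTW}. Our change is to use heterodyne detection. It is a familiar fact
of quantum optics that a Poisson number of copies of a pure state is a coherent
state with a random phase. The outcome is therefore the signal plus independent
Gaussian noise, and one triangle inequality bounds the error. A Gaussian joint
measurement also appears in the tomography algorithm of Nayak--Zhou~\cite{NZ}.

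\paragraph{Lower bounds.}
Call $xuu^*$, with $x>0$ and $u$ a unit vector, a \emph{spike of size $x$}. White
noise $R^2I/q$ contributes $R$ to the unnormalized fidelity with $I/q$. Spikes of
size at least $L$ with the same total trace contribute at most $R^2/\sqrt{Lq}$.
We show that, while comparable white noise remains present, no measurement
notices a trade of one for the other with $L\asymp R/\log^2q$. The spikes are
negligible as long as $R$ is at most a small multiple of $q/\log^2q$. Diluting
with a pure state to total trace about $R^2/\varepsilon^2$ then gives the bound.

The idea of matching moments along a Haar-random direction is
Wang's~\cite[Section~3.1]{WangFramework}, and Lemma~\ref{lem:spike} plays the role
of his one-direction encoding. We prove it by the quantum $\chi^2$
method~\cite{TKRWV,OWad}. Chebyshev polynomials have a similar role in the
classical bounds of Wu--Yang~\cite{WY}. Dilution is used
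in~\cite{OWr,WangReference,LJ}, and differentiation in a Poisson intensity is
standard~\cite[Chapter~19]{LP}. Fanizza--O'Donnell--Wadhwa~\cite{FOW} prove
$d^{2-\gamma}$ lower bounds for related spectral problems using products of
random projectors.

\subsection{Relation to the earlier proofs}

The lower bound in~\cite{LJ} corrects two spectra by a fixed-point argument until
their moments match exactly. It then computes the Schur measure of a tilted
Wishart ensemble, controls long cycles of weighted permutations, and proves
concentration under the tilt. Wang's framework~\cite{WangFramework} is closer to
our argument. It needs moment-matched distributions that give different means to
$\sqrt x$, an extension of the encoding from one direction to many, and a master
theorem that locates the functional of the resulting random state with high
probability.

In both proofs the random part of the state carries the fidelity gap. Our main
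change is to put the gap in the deterministic part. The effect of the random part
then needs only an upper bound, which comes from the triangle inequality and
Markov's inequality. Its directions can be independent, since we never compute
its eigenvalues. Finally, our one-spike estimate holds around every matrix that
contains enough white noise, so the passage from one spike to many is the chain
rule. No result of~\cite{LJ} or~\cite{WangFramework} is used.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up Poisson samples, and Section~\ref{sec:upper}
proves Theorem~\ref{thm:risk}. Section~\ref{sec:lower} deduces
Theorem~\ref{thm:main} from a pair of hard instances, which
Section~\ref{sec:construction} constructs. Appendix~\ref{app:purification}
derives the purification channel from Schur--Weyl duality, so the paper relies
only on textbook facts.

\section{Preliminaries}\label{sec:prelim}

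The nuclear, Frobenius and operator norms are $\norm X_1$, $\norm X_F$ and
$\norm X$. We use H\"older's inequality $\norm{XY}_1\le\norm X_F\norm Y_F$. For a
matrix $B$, put $\ket B=\sum_{i,j}B_{ij}\ket i\ket j$, so that
$\langle Y|B\rangle=\tr(Y^*B)$ and the first marginal of $\proj B$ is $BB^*$. A
standard Gaussian vector or matrix has independent complex entries with density
$\pi^{-1}e^{-\abs z^2}$.

\paragraph{Fidelity.}
The formula for $\Fid(A,\sigma)$ makes sense for all $A\succeq0$. It scales as
the square root of $A$, and for any rectangular $B$,
\begin{equation}\label{eq:nuclear}
\Fid(BB^*,\sigma)=\norm{\sqrt\sigma B}_1.
\end{equation}
Adding a spike $xuu^*$ to $BB^*$ appends the column $\sqrt x\,u$ to $B$. On
$\C^q$, the triangle inequality thus gives
\begin{equation}\label{eq:one-column}
\abs{\Fid(A+xuu^*,I/q)-\Fid(A,I/q)}\le\sqrt{x/q}.
\end{equation}

\paragraph{Poisson samples.}
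For a complex $d\times d$ matrix $X$, define an operator on
$\bigoplus_{k\ge0}(\C^d)^{\otimes k}$ by
\[
\Psi(X)=e^{-\tr X}\bigoplus_{k\ge0}\frac{X^{\otimes k}}{k!}.
\]
The series converges in nuclear norm, uniformly on bounded sets, so $\Psi$ is an
entire function of $X$. For $A\succeq0$, the state $\Psi(A)$ consists of
$\operatorname{Poisson}(\tr A)$ copies of $A/\tr A$, with no copies if $A=0$.

\paragraph{Symmetric subspace.}
Let $\Pi_k$ project onto the symmetric subspace of $(\C^d)^{\otimes k}$, which has
dimension $\binom{d+k-1}k$. For a uniform unit vector $u$ and a standard Gaussian
vector $y$ in $\C^d$,
\begin{equation}\label{eq:moments}
\E(uu^*)^{\otimes k}=\binom{d+k-1}k^{-1}\Pi_k,
\qquad
\E(yy^*)^{\otimes k}=k!\,\Pi_k.
\end{equation}
The first identity is in~\cite[Section~7.1]{Watrous}. The second follows from it
and $\E\norm y^{2k}=d(d+1)\cdots(d+k-1)$.

\section{Upper bound from a Gaussian observation}\label{sec:upper}

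Let $W$ be a Haar-random $q\times q$ unitary. Random purification
(Appendix~\ref{app:purification}) provides channels $\mathcal P_k$, depending only
on $k,d,q$, such that
\begin{equation}\label{eq:purification}
\mathcal P_k\bigl((BB^*)^{\otimes k}\bigr)=\E_W\proj{BW}^{\otimes k}
\qquad\text{for all }B\in\C^{d\times q}.
\end{equation}

\begin{lemma}[Gaussian observation]\label{lem:gaussian}
There is a measurement whose outcome on $\Psi(BB^*)$, for every
$B\in\C^{d\times q}$, is distributed as $BW+Z$, where $Z$ is a standard Gaussian
$d\times q$ matrix independent of $W$.
\end{lemma}

\begin{proof}
Let $\gamma(dY)=\pi^{-dq}e^{-\norm Y_F^2}\,dY$. On receiving $k$ copies, apply
$\mathcal P_k$ and measure $\proj Y^{\otimes k}\gamma(dY)/k!$. By
\eqref{eq:moments}, this is a POVM on the symmetric subspace. The density of the
outcome with respect to $\gamma$ is
\[
e^{-\norm B_F^2}\,\E_W\sum_{k\ge0}\frac{\abs{\langle Y|BW\rangle}^{2k}}{(k!)^2}
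=e^{-\norm B_F^2}\,\E_W\bigl|e^{\langle Y|BW\rangle}\bigr|^2.
\]
Here the cross terms on the right vanish because $W$ and $e^{i\theta}W$ have the
same law. The Lebesgue density is therefore
$\E_W\,\pi^{-dq}e^{-\norm{Y-BW}_F^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Put $N=(n+1)/2$ and suppose first that we hold $\Psi(N\rho)$. Let $P$ project onto
the support of $\sigma$. Measuring $\{P,I-P\}$ on every copy and keeping those
with outcome $P$ leaves $\Psi(NP\rho P)$, by Poisson thinning. Since $P\rho P$ has
rank at most $q$, we can write $NP\rho P=BB^*$ with $B\in\C^{d\times q}$.

Obtain $Y=BW+Z$ from Lemma~\ref{lem:gaussian} and output
$\widehat F=\norm{\sqrt\sigma Y}_1/\sqrt N$. By \eqref{eq:nuclear} and
$\sqrt\sigma P=\sqrt\sigma$, we have
$\norm{\sqrt\sigma BW}_1=\sqrt N\,\Fid(\rho,\sigma)$. Hence
\[
N\abs{\widehat F-\Fid(\rho,\sigma)}^2
\le\norm{\sqrt\sigma Z}_1^2
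\le\min\bigl\{q\norm{\sqrt\sigma Z}_F^2,\ 
\norm{\sigma^{1/4}}_F^2\norm{\sigma^{1/4}Z}_F^2\bigr\}.
\]
As $\E ZZ^*=qI$, the two terms have means $q^2$ and $qh_\sigma$.

With only $n$ copies, draw the Poisson count ourselves, and output $0$ if it is at
least $n+1=2N$. This has probability at most $1/N$ by Chebyshev's inequality, and
the error is then at most one. The total risk is at most
$(q\min\{q,h_\sigma\}+1)/N\le4q\min\{q,h_\sigma\}/(n+1)$.
\end{proof}

\section{Lower bound from two noise levels}\label{sec:lower}

From now on the matrices act on $\C^q$, and $e_1$ is the first basis vector. The
next proposition is proved in Section~\ref{sec:construction}.

\begin{proposition}[Spikes hide the noise level]\label{prop:hide}
Let $N,R>0$, let $K\ge1$ be an integer, and put
\[
L=\frac R{6K^2},\qquad
D_t=Ne_1e_1^*+(3+t)R^2\,\frac Iq\quad(-1\le t\le1).
\]
There are random matrices $A_t$, each equal to $D_t$ plus finitely many spikes of
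size at least $L$, such that $\E\tr A_t\le N+6R^2$ and the acceptance
probabilities of any test on $\E\Psi(A_1)$ and $\E\Psi(A_{-1})$ differ by at most
$12R\,2^{-K}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:risk} and Markov's inequality,
$\lfloor12q^2/\varepsilon^2\rfloor$ copies suffice.

For the lower bound let $\sigma=I/q$. Both rank promises hold for all states on
$\C^q$. Put $\delta=10^{-4}$ and apply Proposition~\ref{prop:hide} with
\[
K=\lceil\log_2q\rceil,\qquad
R=\frac{\delta^2q}{6K^2},\qquad
N=\Bigl(\frac R{10\varepsilon}\Bigr)^2.
\]
Then $\sqrt{Lq}=R/\delta$ and $12R\,2^{-K}\le2\delta^2$. The last $q-1$ diagonal
entries of $D_{\pm1}$ already give
\begin{equation}\label{eq:gap}
\Fid(D_1,\sigma)-\Fid(D_{-1},\sigma)
\ge\frac{q-1}q\,(2-\sqrt2)R>\frac{2R}7.
\end{equation}

\emph{The spikes preserve the gap.}
Fix $t=\pm1$ and let $\rho_t=A_t/\tr A_t$. By Markov's inequality,
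$0\le\tr A_t-N\le60R^2$ with probability at least $9/10$. Assume this event. By
\eqref{eq:one-column}, a spike of size $x\ge L$ changes the fidelity by at most
$x/\sqrt{Lq}=\delta x/R$. Summing over the spikes,
\[
\abs{\Fid(A_t,\sigma)-\Fid(D_t,\sigma)}\le60\delta R.
\]
Since $\Fid(\rho_t,\sigma)\le1$, normalization costs
\[
\abs{\Fid(A_t,\sigma)-\sqrt N\,\Fid(\rho_t,\sigma)}
\le\sqrt{\tr A_t}-\sqrt N\le\frac{30R^2}{\sqrt N}=300\varepsilon R.
\]
As $\varepsilon\le\delta$, any $\widehat F$ within $\varepsilon$ of
$\Fid(\rho_t,\sigma)$ therefore satisfies
\[
\abs{\sqrt N\widehat F-\Fid(D_t,\sigma)}
\le\Bigl(\frac1{10}+360\delta\Bigr)R<\frac R7.
\]
By \eqref{eq:gap}, comparing $\sqrt N\widehat F$ with the midpoint of the two
values $\Fid(D_{\pm1},\sigma)$ recovers $t$.

\emph{An estimator gives a test.}
Suppose an estimator succeeds with $n\le N/8$ copies. Given $A_t$, the number $m$
of copies in $\Psi(A_t)$ is Poisson with mean at least $N$. For $n\ge1$,
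\[
\Prb[m<n]\le2^n\,\E2^{-m}\le2^ne^{-N/2}\le(2e^{-4})^n<\frac1{20},
\]
and for $n=0$ this probability is zero. If $m\ge n$, run the estimator on $n$ of
the copies and guess $t$ as above; otherwise guess arbitrarily. For either value
of $t$, the guess is right with probability at least
$\frac9{10}\cdot\frac{19}{20}\cdot\frac23=0.57$. The probabilities of guessing
$1$ thus differ by at least $0.14>2\delta^2$, contrary to
Proposition~\ref{prop:hide}. Hence
\[
\mathsf S(r,s,\varepsilon)>\frac N8=\frac{\delta^4q^2}{28800\,\varepsilon^2K^4},
\]
and $K\le3\log(q+1)$ finishes the proof.
\end{proof}

\section{Lower-bound construction via independent spikes}\label{sec:construction}

Fix a test, that is, an operator $0\preceq M\preceq I$ on
$\bigoplus_k(\C^q)^{\otimes k}$, and write $f(X)=\tr(M\Psi(X))$. For a uniform
unit vector $u\in\C^q$, consider the entire function
\[
g_A(z)=\E_u f(A+zuu^*).
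\]
The increment $g_A(x)-g_A(0)$ is the effect of adding a random spike of size $x$.
Because $\E uu^*=I/q$, the derivative $g_A'(0)$ is the derivative of $f$ at $A$ in
the direction of white noise, $I/q$. We will express this derivative through the
increments, up to a small error.

\subsection{One random spike}

\begin{lemma}[Taylor coefficients]\label{lem:spike}
If $A\succeq2R^2I/q$, then $g_A(z)=\sum_{k\ge0}a_kz^k$ with
$\abs{a_k}\le2R^{-k}$.
\end{lemma}

\begin{proof}
Fix $z\in\C$ with $\abs z=R$, and let $X=\E_u\Psi(A+zuu^*)$. Inverses of $\Psi(A)$
below are taken block by block. H\"older's inequality and $\tr\Psi(A)=1$ give
\[
\abs{g_A(z)}^2\le\norm X_1^2
\le\norm{X\Psi(A)^{-1/2}}_F^2=\tr\bigl(X\Psi(A)^{-1}X^*\bigr).
\]
For any matrices $H,H'$, summing over the blocks yields
\[
\tr\bigl(\Psi(A+H)\Psi(A)^{-1}\Psi(A+H')\bigr)
=e^{-\tr(A+H+H')}\,e^{\tr((A+H)A^{-1}(A+H'))}
=e^{\tr(HA^{-1}H')}.
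\]
Take $H=zuu^*$ and $H'=\bar zvv^*$, where $v$ is an independent copy of $u$. With
$G_k=\E(uu^*)^{\otimes k}$, we obtain
\[
\abs{g_A(z)}^2\le\E_{u,v}\,e^{R^2\tr(uu^*A^{-1}vv^*)}
=\sum_{k\ge0}\frac{R^{2k}}{k!}\tr\bigl(G_k(A^{-1})^{\otimes k}G_k\bigr)
\le\sum_{k\ge0}\frac{R^{2k}\norm{A^{-1}}^k}{k!}\tr G_k^2.
\]
By \eqref{eq:moments}, $\tr G_k^2=\binom{q+k-1}k^{-1}\le k!/q^k$. Since
$\norm{A^{-1}}\le q/(2R^2)$, the last sum is at most $\sum_k2^{-k}=2$. Cauchy's
estimate on the circle $\abs z=R$ proves the claim.
\end{proof}

\subsection{Extrapolation to zero}

The following is classical Lagrange extrapolation from the Chebyshev points.

\begin{lemma}[Extrapolation weights]\label{lem:weights}
There are $x_0,\dots,x_K\in[L,R/2]$ and real $w_0,\dots,w_K$ with
\[
\sum_jw_j=1,\qquad
\sum_jw_jx_j^k=0\quad(1\le k\le K),\qquad
\sum_j\abs{w_j}\le3.
\]
\end{lemma}

\begin{proof}
Set
\[
x_j=L+LK^2\Bigl(1-\cos\frac{j\pi}K\Bigr),\qquad
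w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.
\]
The nodes increase from $L$ to $(1+2K^2)L\le R/2$, so $w_j$ has sign $(-1)^j$.
Lagrange interpolation gives $\sum_jw_jp(x_j)=p(0)$ whenever $\deg p\le K$, which
proves the identities. Now take $p(x)=\mathsf T_K(1+(L-x)/(LK^2))$, where
$\mathsf T_K(\cos\theta)=\cos K\theta$. Then $p(x_j)=(-1)^j$. Write
$1+K^{-2}=\cosh\theta$ with $\theta>0$, and note that $\theta^2/2\le K^{-2}$. Thus
$\sum_j\abs{w_j}=p(0)=\cosh K\theta\le\cosh\sqrt2<3$.
\end{proof}

\subsection{Trading white noise for spikes}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Form $A_t$ by adding to $D_t$, for each $j$, a Poisson number $m_j$ of spikes of
size $x_j$, with mean
\[
\mu_j(t)=R^2\,\frac{\abs{w_j}-tw_j}{x_j}\ge0.
\]
All counts and directions are independent, and the directions are uniform. By
Lemma~\ref{lem:weights},
\[
\E\tr A_t=N+(3+t)R^2+\Bigl(\sum_j\abs{w_j}-t\Bigr)R^2\le N+6R^2.
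\]
Every realization satisfies $A_t\succeq2R^2I/q$, so Lemma~\ref{lem:spike} applies
to it.

Let $\phi(t)=\E f(A_t)$ be the acceptance probability. It depends on $t$ through
$D_t$, whose derivative is $R^2I/q$, and through the means, whose derivatives are
$-R^2w_j/x_j$. For $m\sim\operatorname{Poisson}(\mu)$ and bounded $h$,
differentiating the probabilities gives
$\frac d{d\mu}\E h(m)=\E[h(m+1)-h(m)]$. Raising $m_j$ by one adds an independent
spike of size $x_j$. The chain rule therefore gives
\begin{equation}\label{eq:derivative}
\phi'(t)=R^2\,\E\Bigl[g_{A_t}'(0)
-\sum_jw_j\,\frac{g_{A_t}(x_j)-g_{A_t}(0)}{x_j}\Bigr].
\end{equation}
Termwise differentiation of the sum over the counts is valid because the means are
bounded, $0\le f(A_t)\le1$, and $\abs{g_{A_t}'(0)}\le2/R$.

Insert $g_{A_t}(z)=\sum_ka_kz^k$. The bracket in \eqref{eq:derivative} becomes
$a_1-\sum_{k\ge0}a_{k+1}\sum_jw_jx_j^k$. By Lemma~\ref{lem:weights}, the term
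$k=0$ cancels $a_1$, and the terms $1\le k\le K$ vanish. By
Lemma~\ref{lem:spike}, what remains has absolute value at most
\[
\sum_{k>K}2R^{-k-1}\cdot3\,(R/2)^k=\frac6R\,2^{-K}.
\]
Thus $\abs{\phi'(t)}\le6R\,2^{-K}$, and integration over $[-1,1]$ completes the
proof.
\end{proof}

\section{Discussion}

The proof accounts for each factor in the lower bound. White noise of trace about
$R^2$ makes the response to one spike nearly a polynomial of degree $K\asymp\log q$
on $[0,R/2]$. Such a polynomial can be extrapolated to zero across a gap of order
$R/K^2$. Spikes beyond this gap matter less to the fidelity than the noise does
until $R\asymp q/K^2$, and the number of copies is of order $R^2/\varepsilon^2$.
For the reference $I/q$ and fixed small $\varepsilon$, the resulting power
$\log^4q$ is optimal, as Lee--Jo deduce from the algorithm of
Bakshi--Singh--Tan~\cite{BST}.

When $\varepsilon\le1/\log q$, Wang~\cite{WangFramework} proves the stronger bound
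$\Omega(q^2/(\varepsilon^2\log^2q))$. That refinement goes beyond
Theorem~\ref{thm:main}, and our argument does not recover it. We do not know
whether independent spikes can reach it without a finer estimate than
\eqref{eq:one-column}.

\section*{AI usage disclosure}

The proofs and the text of this paper were produced by an AI system.

\appendix

\section{Derivation of the purification channel}\label{app:purification}

We prove \eqref{eq:purification}. The result is due to
Tang--Wright--Zhandry~\cite{TWZ}, and the argument is a variant of the short
proofs in~\cite{GML,WW,LT}. We use Schur--Weyl duality in the following
form~\cite[Section~7.1]{Watrous}: an operator on $(\C^q)^{\otimes k}$ that commutes
with $W^{\otimes k}$ for all unitaries $W$ is a linear combination of permutations
of the tensor factors.

For $\tau\in S_k$, let $U_\tau$ and $V_\tau$ permute the factors of
$(\C^d)^{\otimes k}$ and $(\C^q)^{\otimes k}$. The symmetric projector of the joint
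system is $\Pi=\frac1{k!}\sum_\tau U_\tau\otimes V_\tau$. Let $\Omega$ be its
partial trace over the second system, and let $Q$ project onto the support of
$\Omega$, so that $(Q\otimes I)\Pi=\Pi$. With inverses taken on this support, define
\[
\mathcal P_k(Y)=\Pi\,(\Omega^{-1/2}Y\Omega^{-1/2}\otimes I)\,\Pi
+\tr\bigl((I-Q)Y\bigr)\frac\Pi{\tr\Pi}.
\]
This map is completely positive. It preserves the trace because its first term has
trace $\tr(QY)$.

Let $T=\E_W\proj{BW}^{\otimes k}$. By Haar invariance, $T$ commutes with every
$I\otimes W^{\otimes k}$, so $T=\sum_\tau X_\tau\otimes V_\tau$ for some $X_\tau$.
Since $T=\Pi T\Pi$ and $(I\otimes V_\tau)\Pi=(U_\tau^{-1}\otimes I)\Pi$, we get
$T=\Pi(X\otimes I)\Pi$ for a single operator $X$. Averaging $X$ over conjugation by
the $U_\tau$ leaves this expression unchanged, so we may assume that $X$ commutes
with every $U_\tau$. Then $X\otimes I$ commutes with $\Pi$, and $X$ commutes with
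$\Omega$. Taking the partial trace of $T=(X\otimes I)\Pi$ gives
$(BB^*)^{\otimes k}=X\Omega$. Therefore
\[
\mathcal P_k\bigl((BB^*)^{\otimes k}\bigr)=\Pi(XQ\otimes I)\Pi=T.
\]

\end{document}
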